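# Lower bounds on the domain-wall entropy and the temperature-chaos exponent in the Gaussian Edwards-Anderson model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaling theory of temperature chaos rests on the hypothesis of Bray and Moore, and of Fisher and Huse, that the entropy of a domain wall grows as the square root of its area. We prove the lower bound, which is the half responsible for chaos, for the Edwards-Anderson model with Gaussian couplings. The bound holds in mean square, in every dimension and at every positive temperature, up to a factor $L^{o(1)}$ in the linear size $L$. More generally, spin correlations and domain walls respond to temperature at least as strongly as to a random change of the bonds, up to the same factor. The temperature-chaos exponent defined by linear response is therefore at least the bond-chaos exponent, and at least $1/2$. On any temperature interval with spin glass order, the mean total variation of the correlation of two randomly chosen spins is at least $L^{1/2-o(1)}$. In the Gaussian version of Nishimori's model with correlated disorder, the curvature of the magnetization across the Nishimori line diverges at every ferromagnetic point of that line. We do not prove that the overlap between two temperatures vanishes, and we do not treat $\pm J$ couplings.

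## I. Introduction

A spin glass is expected to rearrange its equilibrium state on large scales when the temperature is changed slightly. Bray and Moore [1] and Fisher and Huse [2] explained this temperature chaos in the Edwards-Anderson model [3] as follows. A domain wall of linear size $L$ has free energy of order $L^\theta$ and area of order $L^{d_s}$. Its entropy is *assumed* to behave like a sum of independent contributions from its pieces, and thus to be of order $L^{d_s/2}$. A temperature change of order $L^{-\zeta}$, with $\zeta=d_s/2-\theta$, can then overturn the wall. The same exponent governs a random perturbation of the bonds. Numerical studies support this picture [4–7].

For a bond perturbation, the independent contributions are supplied by the perturbation itself. A change of temperature supplies no new randomness, since it multiplies all couplings by one number. Moreover, the wall is selected by those same couplings, and this selection is what makes its free energy much smaller than $L^{d_s/2}$. The scaling theory has to assume that no such cancellation occurs in the entropy.

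The question has gained another meaning through the work of Nishimori [8,9]. He introduced a model with correlated disorder whose magnetization is distributed as the two-temperature overlap of the Edwards-Anderson model. Assuming temperature chaos, he deduced that ferromagnetism in this model exists only on the Nishimori line (NL).

Temperature chaos has been proved for generic mean-field models [10] and for the Sherrington-Kirkpatrick model [11]. A form of it holds for the continuum directed polymer at widely separated low temperatures [12], where a link to disorder chaos is also proposed heuristically. The closest work on the Edwards-Anderson model is Chatterjee's proof of chaos under random bond perturbations [13] and its extension by Chen, Kim and Sen [14]. Those proofs apply to every gauge-covariant function of the couplings, including functions that do not depend on temperature. They cannot by themselves detect a change of temperature.

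In this paper we prove, for Gaussian couplings at positive temperature, that the response to temperature dominates the response to the bonds, up to a factor smaller than any power of the volume. The lower bound in the entropy hypothesis follows, in mean square. The proof uses the fact that the Gibbs state is periodic in each coupling, with imaginary period $i\pi/\beta$, whereas its temperature derivative is not. We construct a function on the real axis that detects this difference.

Section II defines the problem, states and proves three inequalities, and derives their consequences. Section III discusses their scope.

## II. Model and its analysis

### A. Problem definition

Consider the Hamiltonian
$$H=-\sum_{e=\langle ij\rangle}J_eS_iS_j\qquad(S_i=\pm1)$$
on a finite simple graph with $N$ sites, $N_B\ge16$ bonds, and at most $z$ bonds at each site. The $J_e$ are independent standard Gaussian variables. Their average is written $[\cdots]$, and $\|f\|=[|f|^2]^{1/2}$. The main example is *the torus*, the periodic $d$-dimensional hypercubic lattice of side $L\ge3$.

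Let $Z$ be the partition function. Let $\tilde Z$ be the partition function after the couplings on a fixed set of bonds have been reversed. On the torus we take the bonds crossing one hyperplane, which gives antiperiodic boundary conditions. The symbol $X=X_\beta$ denotes any one of
$$\langle S_iS_j\rangle_\beta,\qquad W=\ln\frac{Z}{\tilde Z},\qquad \tanh\frac W2=\frac{Z-\tilde Z}{Z+\tilde Z}.\tag{1}$$
Its gradient with respect to the couplings is $\nabla X=(\partial_eX)_e$.

Inverse temperatures lie in a fixed compact interval $\mathcal I\subset(0,\infty)$. Positive constants $c,C$ depend only on $z$ and $\mathcal I$, and may change from line to line. We write $\Lambda$ for a quantity of the form
$$\Lambda=\exp\{C(\ln\ln N_B)^2\}.$$
On the torus, $\Lambda=L^{o(1)}$.

For $X\not\equiv0$, define
$$\chi_T=\min_{a\in\mathbb R}\frac{\|\partial_\beta X-aX\|^2}{\|X\|^2},\qquad \chi_J=\frac{\|\nabla X\|^2}{\|X\|^2}.\tag{2}$$
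If $X'$ is obtained by $\beta\to\beta+\delta$, then $[XX']/(\|X\|\|X'\|)=1-\chi_T\delta^2/2+o(\delta^2)$. The same expansion holds with $\chi_J$ under $J\to\sqrt{1-\delta^2}\,J+\delta J'$, where $J'$ is an independent copy of $J$. The minimum over $a$ discards a mere change of amplitude.

Finally, $J^s$ denotes the couplings obtained by resampling each $J_e$ independently with probability $s$.

### B. A consequence of gauge symmetry

We use the orthogonal decomposition $X=\sum_BX_B$ over sets $B$ of bonds [15]. The term $X_B$ depends only on the couplings in $B$ and has zero mean in each of them. One has
$$\|X(J)-X(J^s)\|^2=2\sum_B\{1-(1-s)^{|B|}\}\|X_B\|^2.\tag{3}$$
The following lemma is the argument of Refs. [13,14].

**Lemma 1.** *Let $r\ge1$ be the graph distance between $i$ and $j$ if $X=\langle S_iS_j\rangle$. Let $r=L$ if $X$ is $W$ or $\tanh(W/2)$ on the torus. Then*
$$\|\nabla X\|^2\ge r\|X\|^2,\qquad \|X(J)-X(J^{1/r})\|^2\ge\|X\|^2.$$

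*Proof.* By gauge symmetry there are $r$ disjoint sets of bonds such that reversing the couplings in any one set reverses $X$. In the first case they are the boundaries of the balls of radii $0,\dots,r-1$ around $i$. In the second they are the $L$ parallel layers of bonds.

The average of $X$ over the couplings in any one set is therefore zero. The Gaussian Poincaré inequality in each set gives the first bound. Also $X_B=0$ unless $B$ meets all $r$ sets, so Eq. (3) gives the second. ∎

### C. Main inequalities

The following statements hold on every graph of Sec. II A, for inverse temperatures in $\mathcal I$. They do not assume spin glass order.

**Theorem 1.** *For each $X$ in Eq. (1) and every real $a$,*
$$\|\partial_\beta X-aX\|^2\ge\Lambda^{-1}\|\nabla X\|^2.\tag{4}$$
*In other words, $\chi_T\ge\chi_J/\Lambda$.*

The next theorem shows that a change of order one occurs at the temperature difference suggested by Eq. (4).

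**Theorem 2.** *Let $X$ be as in Eq. (1), with $\nabla X\not\equiv0$. If $\Lambda\,\chi_J(\beta')^{-1/2}\le|\beta'-\beta|\le\beta/4$, then*
$$[\nabla X_\beta\cdot\nabla X_{\beta'}]\le(1-c)\,\|\nabla X_\beta\|\,\|\nabla X_{\beta'}\|.\tag{5}$$

The last theorem concerns the first moment, which controls the total variation in temperature.

**Theorem 3.** *Let $X$ be $\langle S_iS_j\rangle$ or $\tanh(W/2)$. For every $0<s\le1$,*
$$\big[|\partial_\beta X|\big]\ge\frac{\|X(J)-X(J^s)\|^2}{\Lambda\sqrt s}-N_B^{-2}.\tag{6}$$

### D. Proofs

#### 1. Dependence on the couplings at one site

Put $t_e=\tanh\beta J_e$ and divide all partition functions by $\prod_e\cosh\beta J_e$. Each becomes a sum of products $\prod_e(1\pm t_e)$.

For the three choices in Eq. (1), let $(Z_1,Z_2)$ be $(Z,Z)$, $(Z,\tilde Z)$ and $(Z+\tilde Z,Z+\tilde Z)$, respectively. In each case $Z_1Z_2\,\partial X/\partial t_e$ is a polynomial that does not contain $t_e$ and has degree at most two in every other variable. Define
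$$\mathcal E=\sum_e\Big\|\frac{\partial X}{\partial t_e}\Big\|^2.$$
We have $|\partial X/\partial t_e|\le C(1-|t_e|)^{-2}$ and $(1-|t_e|)^{-1}\le e^{2\beta|J_e|}$. Also
$$\partial_\beta X=\sum_fJ_f(1-t_f^2)\frac{\partial X}{\partial t_f},\tag{7}$$
and the coefficients $J_f(1-t_f^2)$ are bounded. Hence
$$c\|\nabla X\|^2\le\mathcal E\le CN_B,\qquad\|\partial_\beta X\|\le C\sqrt{N_B\mathcal E}.\tag{8}$$

The *star* of a site is the set of bonds at that site. Color the sites with $z+1$ colors so that adjacent sites differ, and number the bonds in each star. For a color and a number $l$, the corresponding *family* consists of the sites of that color with at least $l$ bonds, each with its $l$th bond *marked*. There are at most $z(z+1)$ families, and every bond is marked in at least one. Within a family the stars are disjoint.

Fix a family, a site $x$ in it, and its marked bond $e=e(x)$. Averages over $J_e$ alone and over the whole star are written $[\cdots]_e$ and $[\cdots]_x$. Call $x$ *quiet* if $|J_f|\le1$ on all its unmarked bonds, and let $\mathbf 1_x$ be the indicator of this event. Define
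$$Q_x=\frac{Z_1Z_2}{(Z_1Z_2)|_{\text{star of }x=0}},\qquad R_x=Q_x\frac{\partial X}{\partial t_e}.$$
Comparing the partition functions term by term gives
$$\prod_{f\ni x}(1-|t_f|)^2\le Q_x\le4^z.\tag{9}$$

As a function of the star variables, $R_x$ is a polynomial of bounded degree in the unmarked $t_f$ only. Norms on a finite-dimensional space are equivalent, so its supremum over $t_f\in[-1,1]$ is at most $C[\mathbf 1_xR_x^2]_x^{1/2}$. Together with Eq. (9), this yields
$$c\Big\|\frac{\partial X}{\partial t_e}\Big\|^2\le[\mathbf 1_xR_x^2]\le\|R_x\|^2\le C\Big\|\frac{\partial X}{\partial t_e}\Big\|^2.\tag{10}$$

Next write $Z_k=y_+(1+t_e)+y_-(1-t_e)$. Reversing $S_x$ exchanges the terms of $y_+$ with those of $y_-$. If $x$ is quiet, it changes each term by a factor at most $e^{2\beta z}$. Thus $c\le y_+/y_-\le C$, whatever the couplings outside the star. If two sites of the family are quiet, the four coefficients of $(1\pm t_e)(1\pm t_{e'})$ are comparable for the same reason.

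We can therefore fix a complex disc $\mathbb D=\{|t-1|\le c\}$ with the following properties.

**(P1)** If $x$ is quiet, $Z_k$ varies by a bounded factor over $t_e\in[-1,1]$. If one or two marked variables at quiet sites are moved from $1$ to points of $\mathbb D$, then $Z_k$ is multiplied by a number within $1/100$ of $1$.

**(P2)** Let $x$ be quiet. Let $f$ be $X$, or a polynomial of degree at most two in $t_e$ divided by $Z_1Z_2$. Then $f$ is holomorphic in $t_e\in\mathbb D$, and $\sup_{\mathbb D}|f|\le C[f^2]_e^{1/2}$.

For a quotient, (P2) follows from (P1) and equivalence of norms. For $X$, write $X=X|_{t_e=0}+\lambda g(t_e)$, where $g(0)=0$ and $g'=(Z_1Z_2)|_{t_e=0}/(Z_1Z_2)$. By (P1), $c\le g'\le C$ on $[-1,1]$ and $|g'|\le C$ on $\mathbb D$. So $|\lambda|$ and $|X|_{t_e=0}|$ are both at most $C[X^2]_e^{1/2}$, which gives (P2).

#### 2. A function that detects the temperature

Choose a constant $K_0$ so large that, for $\operatorname{Re}K\ge K_0/2$, we have $\tanh K\in\mathbb D$ and $e^{2K}/(4\sinh^2K)$ is within $1/100$ of $1$. For a large constant $\kappa$, set
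$$V=K_0+2\ln(3\kappa\ln^2N_B),\qquad \eta=e^{-\kappa\ln^2N_B},$$
$$w(K)=\exp\Big(-\cosh\frac{K-V}2\Big),$$
$$\psi(J)=\frac{2\beta}{\pi}\sqrt{2\pi}\,e^{J^2/2}\operatorname{Im}w\Big(\beta J+\frac{i\pi}2\Big)\mathbf 1\{\beta J\ge K_0\}.$$
The construction is modeled on Stieltjes's example of a function whose moments all vanish [16].

For $|\operatorname{Im}K|\le\pi/2$,
$$|w(K)|\le\exp\Big(-\frac1{\sqrt2}\cosh\frac{\operatorname{Re}K-V}2\Big).\tag{11}$$
It follows that there is a number $\Gamma=Ce^{CV^2}\ge1$ with
$$|\psi|\le\Gamma,\qquad\int_{K_0}^\infty w(v)e^{-3v}\,dv\ge\Gamma^{-1}.$$

Apart from the constant in $\Lambda$, no constant in the proofs depends on $\kappa$. Since $\ln(CN_B\Gamma^2)\le C(1+\ln\kappa)^2\ln N_B$, we can fix $\kappa$ so large that
$$\eta\,(CN_B\Gamma^2)^{20\ln N_B}\le1\tag{12}$$
for all the constants $C$ that occur below. Any fixed power of $\Gamma$ is then bounded by $\Lambda$.

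**Lemma 2.** *Let $f$ be holomorphic and polynomially bounded on the half-strip $\operatorname{Re}K\ge K_0$, $|\operatorname{Im}K|\le\pi/2$. For a standard Gaussian variable $J$,*
$$[\psi(J)f(\beta J)]=\frac i\pi\int_{K_0}^\infty w(v)\Big\{f\Big(v+\frac{i\pi}2\Big)-f\Big(v-\frac{i\pi}2\Big)\Big\}dv+\varepsilon,\tag{13}$$
*where $|\varepsilon|$ is at most $\eta$ times the maximum of $|f|$ on the side $\operatorname{Re}K=K_0$.*

*Proof.* The left-hand side equals
$$\frac i\pi\int_{K_0}^\infty\Big\{w\Big(K-\frac{i\pi}2\Big)-w\Big(K+\frac{i\pi}2\Big)\Big\}f(K)\,dK.$$
Move the contour up by $\pi/2$ in the first term and down by $\pi/2$ in the second. The horizontal parts give the integral in Eq. (13). The two vertical parts have total length $\pi$, and $|w|\le\eta$ on them by Eq. (11). ∎

Since $\tanh(v\pm i\pi/2)=\coth v$, the integral in Eq. (13) vanishes if $f(K)$ is a holomorphic function of $\tanh K\in\mathbb D$. Thus $\psi$ is almost orthogonal to every such function.

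The temperature derivative is not of this form. Let $Y=\partial_\beta X-aX$, where $|a|\|X\|\le\|\partial_\beta X\|$. By Eq. (7), as a function of $K=\beta J_e$,
$$Y=p(t_e)+\frac K\beta(1-t_e^2)\frac{R_x}{Q_x},$$
where $p$ collects $-aX$ and the terms with $f\ne e$. If $x$ is quiet, Lemma 2 gives
$$[\psi(J_e)Y]_e=\omega_xR_x+\varepsilon_x,\qquad \omega_x=\frac1\beta\int_{K_0}^\infty\frac{w(v)\,dv}{\sinh^2v\;Q_x|_{t_e=\coth v}}.\tag{14}$$
These quantities satisfy
$$\omega_x\ge c/\Gamma,\qquad\|\mathbf 1_x\varepsilon_x\|\le C\eta\sqrt{N_B\mathcal E}.\tag{15}$$
The first bound follows from (P1) and Eq. (9). For the second, apply (P2) to $X$ and to each $\partial X/\partial t_f$, and use Eq. (8).

#### 3. Proof of Theorem 1

We may assume $\mathcal E>0$. It suffices to treat the minimizing $a$, which satisfies $|a|\|X\|\le\|\partial_\beta X\|$. By Eq. (10), some family has
$$\sum_x[\mathbf 1_xR_x^2]\ge c\,\mathcal E.\tag{16}$$
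For this family, define
$$\Xi=\sum_x\psi(J_{e(x)})\,\mathbf 1_xR_x.$$
The factor $\mathbf 1_xR_x$ does not depend on $J_{e(x)}$. Equations (12) and (14)–(16) therefore give
$$[Y\Xi]\ge c\,\mathcal E/\Gamma-C\eta N_B\mathcal E\ge c\,\mathcal E/(2\Gamma).\tag{17}$$

The diagonal terms of $\|\Xi\|^2$ sum to at most $C\Gamma^2\mathcal E$. In the cross term for $x\ne x'$, average first over $J_{e'}$, where $e'=e(x')$. Apart from $\psi(J_{e'})$, only $R_x$ depends on this variable. It is a quotient of the kind in (P2), with the star of $x$ set to zero in the denominator. Hence, if $x'$ is quiet, Lemma 2 gives
$$\big|[\psi(J_{e'})R_x]_{e'}\big|\le C\eta\,[R_x^2]_{e'}^{1/2}.$$
The cross term is thus at most $C\eta\Gamma\|R_x\|\|R_{x'}\|$ in absolute value. All cross terms together contribute at most $C\eta\Gamma N_B\mathcal E$, so
$$\|\Xi\|^2\le C\Gamma^2\mathcal E.\tag{18}$$

By the Cauchy-Schwarz inequality, Eqs. (17) and (18) give $\|Y\|^2\ge c\,\mathcal E/\Gamma^4$. Equation (8) completes the proof. ∎

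#### 4. Proof of Theorem 2

Write $\beta'=(1+\delta)\beta$, and let primes on $X,R_x,Q_x$ denote their values at $\beta'$. We keep the family and the function $\Xi$ just constructed at $\beta$.

At a quiet site, apply Lemma 2 to $X'$. It depends on $K=\beta J_e$ through $\tanh((1+\delta)K)$. On the two edges of the half-strip this variable equals $\coth((1+\delta)v\pm i\pi\delta/2)$. Writing the difference in Eq. (13) as the integral of a derivative, we obtain
$$[\psi(J_e)X']_e=\delta\,\omega_x'R_x'+O\big(\eta[X'^2]_e^{1/2}\big),$$
$$\omega_x'=\int_{K_0}^\infty dv\int_{-1/2}^{1/2}dy\,\frac{w(v)}{\sinh^2u\;Q_x'|_{t_e=\coth u}},\qquad u=(1+\delta)v+i\pi\delta y.$$

The quantity $\omega'_x$ is real by the symmetry $y\to-y$. By (P1) and the choice of $K_0$, the integrand has modulus comparable to $w(v)e^{-2(1+\delta)v}$. Its argument is at most $\pi/4+1/10$ in absolute value. Thus
$$c\,\omega_0\le\omega_x'\le C\omega_0,\qquad\omega_0=\int_{K_0}^\infty w(v)e^{-2(1+\delta)v}dv\ge\Gamma^{-1}.$$
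Estimating $[X'\Xi]$ by Eq. (18), we find
$$|\delta|\,\Big|\sum_x[\mathbf 1_x\omega_x'R_xR_x']\Big|\le C\Gamma\|X'\|\sqrt{\mathcal E}.\tag{19}$$

The expression averaged in the term $x$ does not depend on $J_e$. We may therefore insert the indicator of $|J_e|\le1$, divided by its probability. When all couplings in the star are at most $1$ in absolute value, $R_x$ and $R_x'$ equal $\partial_eX$ and $\partial_eX'$ times factors between $c$ and $C$. So the sum in Eq. (19) has the form
$$\omega_0\sum_x[\nu_x\,\partial_{e(x)}X\,\partial_{e(x)}X'],\qquad0\le\nu_x\le C.$$
By Eq. (16), $\sum_x[\nu_x(\partial_{e(x)}X)^2]\ge c\,\mathcal E$. In particular $\mathcal E$ is comparable to $\|\nabla X\|^2$.

Put $n=\nabla X/\|\nabla X\|$ and $n'=\nabla X'/\|\nabla X'\|$. Then
$$c-C\|n-n'\|\le\sum_x[\nu_xn_{e(x)}n'_{e(x)}]\le\frac{C\Gamma^2}{|\delta|\sqrt{\chi_J(\beta')}}.$$
Under the hypothesis, with a large enough constant in $\Lambda$, the right-hand side is at most $c/2$. Hence $\|n-n'\|$ is bounded below by a positive constant, which is Eq. (5). ∎

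#### 5. Proof of Theorem 3

Now $|X|\le1$, and we take $Y=\partial_\beta X$. To bound $[|Y|]$ we need a test function with controlled high moments. We obtain it by smoothing $X$, as in Ledoux's semigroup approach to isoperimetry [17].

*Smoothing.* Fix a color. For its sites put $D_xf=f-[f]_x$, and let $\mathcal N=\sum_xD_x$. For $0<\tau\le1$ set $G=e^{-\tau\mathcal N}X$. This is the mean of $X$ after each star of that color is resampled with probability $p=1-e^{-\tau}$. We claim that, for every configuration of couplings,
$$\sum_x[(D_xG)^2]_x\le1/\tau.\tag{20}$$

To see this, fix the couplings and perform the resampling. Let $h_x$ be the conditional mean of $X$ given the resulting couplings in the star of $x$. The stars are resampled independently, so the variances of the $h_x$ sum to at most the variance of $X$, which is at most one. Each of these variances is at least $p$ times the Gaussian variance of $h_x$. As a function of the star of $x$, $G$ equals $(1-p)h_x$ plus a constant. The left-hand side of Eq. (20) is therefore at most $(1-p)^2/p\le1/\tau$.

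*The coefficients.* Switch on the variables $t_1,t_2,\dots$ of the star of $x$ one at a time. The $l$th step changes $X$ by
$$R_x(t_1,\dots,t_{l-1},0,\dots,0)\,g_x,\qquad g_x=\int_0^{t_l}\frac{du}{Q_x(t_1,\dots,t_{l-1},u,0,\dots,0)},$$
where the $l$th bond is the marked one. By Eq. (9), $[g_x^2]_x\le C$.

Consider the polynomials of degree at most two in each unmarked variable. Let $\phi_\alpha$ be a basis that is orthonormal for the inner product $[\mathbf 1_xfg]_x$. On the event that $x$ is quiet, define
$$b_x=\frac1{\omega_x}\sum_\alpha\phi_\alpha\,\big[\phi_\alpha(t_1,\dots,t_{l-1},0,\dots,0)\,g_x\,D_xG\big]_x.$$
This function does not depend on $J_{e(x)}$. Expanding $R_x$ in the basis and using $[D_xG]_x=0$, we get
$$[X\,\mathcal NG]=\sum_l\sum_x[\mathbf 1_x\omega_xR_xb_x],\tag{21}$$
where the inner sum runs over the $l$th family of the chosen color. Equations (15) and (20) give the pointwise bound
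$$\sum_x\mathbf 1_xb_x^2\le C\Gamma^2/\tau.\tag{22}$$

Suppose that $x$ and another site $x'$ of the family are both quiet. Then $b_x$ is holomorphic in $t_{e(x')}\in\mathbb D$ and bounded there by $C\Gamma$, for the following reasons.

- By (P1), the factor $1/Q_x$ in Eq. (14) has real part at least $c$. Hence $|\omega_x|\ge c/\Gamma$.
- By (P1) and Eq. (9), $|g_x|\le2\prod_{f\ni x}(1-|t_f|)^{-2}$.
- The function $G$ is an average of copies of $X$. A copy in which the star of $x'$ was resampled does not depend on $t_{e(x')}$. Every other copy is holomorphic and bounded by $C$, by (P2).

*The moments.* For each $l$ set
$$\Xi_l=\sum_x\xi_x,\qquad\xi_x=\psi(J_{e(x)})\,\mathbf 1_xb_x.$$
Let $q$ be the smallest even integer with $q\ge8\ln N_B$, and expand $[\Xi_l^q]$.

If a site $x'$ occurs exactly once in a term, average first over $J_{e(x')}$. The product of the other factors $b_x$ is holomorphic on $\mathbb D$, so Lemma 2 bounds the term by $\eta(C\Gamma^2)^q$. There are at most $N_B^q$ such terms. By Eq. (12), their total is at most one.

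In the remaining terms every site that occurs does so at least twice. Group these terms by the partition of $\{1,\dots,q\}$ that they define. There are at most $q^q$ partitions, and each contributes at most $[(\sum_x\xi_x^2)^{q/2}]$. Equation (22) now gives
$$[\Xi_l^q]^{1/q}\le\vartheta,\qquad\vartheta=Cq\Gamma^2/\sqrt\tau.$$
Splitting the average according to whether $|\Xi_l|\le3\vartheta$, and using $\|Y\|\le CN_B$, we obtain
$$[|Y\Xi_l|]\le3\vartheta\big([|Y|]+3^{-q/2}\|Y\|\big)\le C\vartheta\big([|Y|]+N_B^{-2}\big).$$

*Conclusion.* By Eqs. (14) and (15), the inner sum in Eq. (21) differs from $[Y\Xi_l]$ by at most $C\eta\Gamma N_B^2\le N_B^{-2}$. Therefore
$$[X\,\mathcal Ne^{-\tau\mathcal N}X]\le\Lambda\tau^{-1/2}\big([|Y|]+N_B^{-2}\big).$$
Integration over $0<\tau<s$ yields
$$\sum_B\big(1-e^{-s\,n(B)}\big)\|X_B\|^2\le\Lambda\sqrt s\,\big([|Y|]+N_B^{-2}\big),$$
where $n(B)$ is the number of stars of the chosen color that meet $B$.

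Finally, $|B|\le z\sum_{\rm colors}n(B)$, and so
$$1-(1-s)^{|B|}\le\min(1,s|B|)\le2z\sum_{\rm colors}\big(1-e^{-s\,n(B)}\big).$$
Summing over the colors and using Eq. (3) proves Eq. (6). ∎

### E. Physical consequences

From now on the graph is the torus, in any fixed dimension.

#### 1. Entropy of a domain wall

The differences in free energy, energy and entropy between antiperiodic and periodic boundary conditions are
$$\Delta F=W/\beta,\qquad\Delta U=\partial_\beta W,\qquad\Delta\mathcal S=\beta\,\partial_\beta W-W.$$
We measure the area of the wall by
$$\mathcal A=\frac14\sum_{e=\langle ij\rangle}\big(\langle S_iS_j\rangle_{\rm P}-\epsilon_e\langle S_iS_j\rangle_{\rm AP}\big)^2=\frac{|\nabla W|^2}{4\beta^2},$$
where $\epsilon_e=-1$ on the reversed bonds and $\epsilon_e=1$ elsewhere. At zero temperature, $\mathcal A$ is the number of bonds in the wall. Theorem 1 with $a=0$ and $a=1/\beta$, together with Lemma 1, gives the following.

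**Corollary 1.** *At every fixed positive temperature,*
$$\min\big\{[\Delta\mathcal S^2],[\Delta U^2]\big\}\ge\Lambda^{-1}[\mathcal A],\qquad[\mathcal A]\ge\frac L4[\Delta F^2].$$

Energy and entropy must therefore cancel almost completely in the free energy of the wall. Suppose that exponents are defined by $\|\Delta F\|=L^{\theta+o(1)}$, $[\mathcal A]=L^{d_s+o(1)}$, and $\chi_T=L^{2\zeta+o(1)}$ for $X=W$. Then
$$\zeta\ge\frac{d_s}2-\theta\ge\frac12.\tag{23}$$

The vector $\nabla W$ records the position of the wall. By Theorem 2, its normalized overlap between two temperatures is already bounded away from one at a temperature difference $L^{-(d_s/2-\theta)+o(1)}$. This is the scale predicted in Refs. [1,2].

#### 2. Oscillation of correlations

Let $q_2(\beta)=N^{-2}\sum_{i,j}[\langle S_iS_j\rangle_\beta^2]$ be the mean square overlap.

**Corollary 2.** *Suppose that $q_2\ge q_0>0$ on an interval $\mathcal I$ of positive length, for all large $L$. Then*
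$$L^{1/2-o(1)}\le\frac1{N^2}\sum_{i,j}\Big[\int_{\mathcal I}|\partial_\beta\langle S_iS_j\rangle|\,d\beta\Big]\le CL^{d/2}.$$

*Proof.* For small $\epsilon>0$ and large $L$, pairs at distance less than $\epsilon L$ contribute at most $q_0/2$ to $q_2$. For the other pairs, apply Theorem 3 with $s=1/r$ and Lemma 1. This gives the lower bound. The upper bound follows from $|\partial_\beta\langle S_iS_j\rangle|^2\le\partial_\beta^2\ln Z$ and $\int_{\mathcal I}\partial_\beta^2\ln Z\,d\beta\le2\sum_e|J_e|$. ∎

A correlation lies in $[-1,1]$. On average it must therefore turn from increasing to decreasing at least $L^{1/2-o(1)}$ times in any such interval, however short.

#### 3. Zeros of the partition function

A relation between temperature chaos and complex zeros was proposed for spherical models in Ref. [18]. In finite dimensions we obtain the following result, proved in the Appendix.

**Corollary 3.** *Suppose that the system remains sensitive to boundary conditions on $\mathcal I$, in the sense that*
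$$\liminf_{L\to\infty}\int_{\mathcal I}[\tanh^2(W/2)]\,d\beta>0.$$
*Then, for every $0<\epsilon<1/2$, the mean number of zeros of $Z$ in the complex $\beta$ plane within distance $L^{-1/2+\epsilon}$ of $\mathcal I$ is at least $L^{1/2-o(1)}$.*

#### 4. The Nishimori line of the correlated model

In the Gaussian version of Nishimori's model, the density of the couplings is multiplied by a factor proportional to $e^{\beta_p\sum_eJ_e}/Z(\beta_p)$. The NL is the line $\beta=\beta_p$. The main identity of Ref. [8] states that the magnetization is distributed as the overlap of two Edwards-Anderson replicas at $\beta$ and $\beta_p$. Its second moment is therefore
$$m_2(\beta,\beta_p)=\frac1{N^2}\sum_{i,j}\big[\langle S_iS_j\rangle_\beta\langle S_iS_j\rangle_{\beta_p}\big].$$

**Corollary 4.** *If a point of the NL at positive temperature is ferromagnetic, meaning $\liminf_{L\to\infty}m_2(\beta,\beta)>0$, then*
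$$\frac{\partial^2\ln m_2}{\partial\beta\,\partial\beta_p}\bigg|_{\beta_p=\beta}\ge L^{1-o(1)}.$$

*Proof.* Write $X_{ij}=\langle S_iS_j\rangle_\beta$, and let $r_{ij}$ be the distance. By Theorem 1 and Lemma 1, the left-hand side equals
$$\min_a\frac{\sum_{i,j}\|\partial_\beta X_{ij}-aX_{ij}\|^2}{\sum_{i,j}\|X_{ij}\|^2}\ge\frac1\Lambda\,\frac{\sum_{i,j}r_{ij}\|X_{ij}\|^2}{\sum_{i,j}\|X_{ij}\|^2}.$$
As in Corollary 2, the last ratio is at least a positive constant times $L$. ∎

The mixed derivative is the curvature with which $m_2(\beta,\beta_p)/\sqrt{m_2(\beta,\beta)\,m_2(\beta_p,\beta_p)}$ falls from its maximum on the NL. The ferromagnetic part of the NL is thus a ridge of diverging curvature, with no assumption of temperature chaos.

## III. Summary and discussion

For Gaussian couplings on any graph of bounded degree, at positive temperature, we have shown that correlations and domain walls respond to temperature at least as strongly as to random changes of the bonds, up to the factor $\Lambda$. This gives the lower bound in the entropy hypothesis of the scaling theory, and the bound (23) on the chaos exponent. The proof does not depend on whether the droplet picture or replica symmetry breaking describes the ordered phase.

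As a statement about all such graphs, Theorem 1 is optimal apart from $\Lambda$. For the end-to-end correlation of an open chain, $\chi_T$ and $\chi_J$ are both proportional to the length. Theorem 3 also matches the upper bound in Corollary 2, up to $L^{o(1)}$, if resampling a bounded number of random bonds changes the correlations by a finite amount. The mean-field picture suggests this behavior.

Several limitations remain. Our bounds concern disorder averages, which may be dominated by rare samples. We have not proved the matching upper bound on the entropy. Corollaries 2–4 assume an ordered phase.

The bounds also allow a component of the correlations that varies slowly with temperature, alongside the rapidly varying one. They therefore do not imply that the two-temperature overlap vanishes, which is the condition used in Ref. [8] to confine ferromagnetism to the NL. Finally, $\psi$ probes couplings of size $\ln\ln N_B$ and uses their continuous distribution, so the $\pm J$ model needs a different argument.

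## Appendix: Proof of Corollary 3

Let $\Sigma=1+\sum_e|J_e|$. Fix $\beta_0\in\mathcal I$ and $0<h\le1$, and write $\beta=\beta_0+hu$. Let $k$ be the number of zeros of $Z\tilde Z$ in $|u|<8$. We first show that
$$\int_{-1}^1\Big|\frac d{du}\tanh\frac W2\Big|\,du\le C(k+1)\ln(2\Sigma).\tag{A1}$$

The entire functions $f_1=Z(\beta)/Z(\beta_0)$ and $f_2=\tilde Z(\beta)/\tilde Z(\beta_0)$ satisfy $f_j(0)=1$ and $|f_j(u)|\le e^{\Sigma|u|}$. Jensen's formula gives $k\le C\Sigma$.

In the disc $|u|<8$, write $f_j=B_je^{H_j}$, where $B_j$ is the Blaschke product of the zeros. Then $\operatorname{Re}H_j\le8\Sigma$ and $\operatorname{Re}H_j(0)\ge0$. The Borel-Carathéodory inequality gives $|H_j'|\le C\Sigma$ for $|u|\le7$. Hence
$$g=B_1B_2\frac{dW}{du}=B_1'B_2-B_1B_2'+B_1B_2(H_1'-H_2')$$
is holomorphic and bounded by $C\Sigma$ there.

Put $\rho=1/((k+1)\Sigma)$ and $\mu=(\rho/9)^k$. The points of $[-1,1]$ within distance $\rho$ of one of the $k$ zeros form a set of length at most $2/\Sigma$. On the rest of $[-1,1]$ we have $|B_1B_2|\ge\mu$. There are two cases.

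- Suppose $|g|\le\mu$ on $[-1,1]$. Then $|dW/du|\le1$ outside the exceptional set, and $|dW/du|\le2\Sigma$ everywhere on the real axis. The integral in Eq. (A1) is bounded by a constant.
- Suppose $|g(u_0)|>\mu$ at some $u_0\in[-1,1]$. Jensen's formula around $u_0$, with radii $2$ and $6$, bounds the number of zeros of $g$ in $[-1,1]$ by $\ln(C\Sigma/\mu)\le C(k+1)\ln(2\Sigma)$. Between consecutive zeros, $\tanh(W/2)$ is monotone and varies by at most $2$.

This proves Eq. (A1).

Now cover $\mathcal I$ by at most $C/h$ such intervals, with centers spaced by $h$. Each zero lies in a bounded number of the corresponding discs. Let $k_{\rm tot}$ count the zeros of $Z$ within $8h$ of $\mathcal I$. The count for $\tilde Z$ has the same distribution.

The total variation is always at most $C\Sigma$, so the event $\Sigma>N_B^3$ contributes at most $C[\Sigma^2]/N_B^3\le C$ to its mean. Therefore
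$$\Big[\int_{\mathcal I}\Big|\partial_\beta\tanh\frac W2\Big|\,d\beta\Big]\le C\ln N_B\,\big(h^{-1}+[k_{\rm tot}]\big).$$
By the hypothesis, Lemma 1 and Theorem 3 with $s=1/L$, the left-hand side is at least $L^{1/2-o(1)}$. Taking $8h=L^{-1/2+\epsilon}$ makes the term $h^{-1}$ negligible, and the corollary follows. ∎
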